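# QUADRATIC LOWER BOUNDS ON LINEAR FORMULATIONS OF THE NONCONVEX INVERSE SPANNING-TREE PROBLEM

Claude

*Autonomous unpublished manuscript*

In the inverse spanning-tree problem the weights of a graph with $n$ nodes and $m$ edges are changed, at least total penalty, until a given tree is minimum. For convex penalties, the algorithms of Hochbaum (2003) rest on a reformulation with $O(m\log n)$ inequalities. We show how far this economy extends beyond convexity. Let each edge pay its own multiple of a fixed nondecreasing function $\varphi$ of its deviation, and consider linear programs in which the multipliers appear only in the objective. Suppose that $\varphi$ vanishes only at zero, is piecewise smooth with rational breakpoints, has a jump or a corner, and is neither convex nor a step function. Then for every $\delta>0$ some instances require $m^{2-\delta}$ inequalities, at every density from $m=2n$ to the complete graph. The same holds for $\varphi(t)=t^p$, $0<p<1$. The bound is unconditional. It is nearly tight when the pieces of $\varphi$ are concave, since $O(m^2\log n)$ inequalities then suffice. When the pieces are rational polynomials, we also show that a run time of $O((mn)^{1-\delta})$ for such a penalty would refute the orthogonal vectors conjecture.

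*Subject classifications:* Programming: linear, extended formulations. Networks/graphs: minimum cut, inverse optimization. Analysis of algorithms: lower bounds.

## 1. INTRODUCTION

An inverse optimization problem asks for the least costly correction of the data that makes an observed solution optimal. A convex penalty is appropriate when all the data are slightly inaccurate. When a few entries may be grossly wrong, or when each correction has a setup cost, the natural penalties are not convex. This paper studies the price of such penalties in the inverse spanning-tree problem.

We are given a simple graph with $n$ nodes and a set $E$ of $m$ edges, a spanning tree $T$, integer edge weights $c_e$, and a positive integer scale $\tau$. These data form an *instance*. For $i\in E\setminus T$, let $P_i(T)$ be the tree path joining the endpoints of $i$. Put $l=\min_e c_e$, $u=\max_e c_e$, and $C=u-l$. For a fixed *shape* $\varphi$ and *multipliers* $w\in\mathbb R_+^E$, the problem is

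$$\text{(IST)}\qquad \text{Min}\ \ \mathrm{cost}_w(x)=\sum_{e\in E} w_e\,\varphi\big(|x_e-c_e|/\tau\big)$$
$$\text{subject to}\quad x_i\geqslant x_j\quad \forall\, i\in E\setminus T,\ j\in P_i(T),$$
$$l\leqslant x_e\leqslant u,\quad x_e\text{ integer}\quad\forall\, e\in E.$$

We denote the optimal value by $\mathrm{OPT}(w)$.

**Definition 1.** A *formulation* of an instance is a system of linear equations and inequalities in variables $\pi\in\mathbb R^E$, and any number of auxiliary variables, over which the minimum of $w\cdot\pi$ equals $\mathrm{OPT}(w)$ for every $w\geqslant0$. Its *size* is the number of inequalities.

A formulation may depend in any way on the graph, $T$, $c$, $\tau$, and $\varphi$. Only the multipliers are confined to the objective. In particular, a minimum closure problem on a fixed graph, with node weights linear in $w$, yields a formulation.

### 1.1. Prior Research

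Sokkalingam et al. (1999) solved IST for absolute deviations by network flow methods. Ahuja and Orlin (2000) obtained a faster algorithm by compressing the path constraints. Hochbaum (2003) used a variant of this compression, with $O(m\log n)$ constraints, together with the algorithm of Hochbaum and Queyranne (2003). She solved every convex IST in $O(mn\log^2n)$ time, plus the time for certain one-dimensional minimizations.

For the Hamming penalty, He et al. (2005) reduced IST to bipartite vertex cover. Arbitrary separable costs under order constraints can be handled by one minimum cut in a graph with a node for each variable and each possible value (Hochbaum 2001, Ishikawa 2003, Ahuja et al. 2004; see also Bach 2018). We know of no earlier proof that this growth in size is necessary for IST.

The study of formulation size through nonnegative factorizations began with Yannakakis (1991). The closest lower bounds that we know concern other polytopes. Aprile et al. (2017) proved an $\Omega(n\log n)$ bound for stable set polytopes of bipartite graphs, which are affinely equivalent to closure polytopes. For the forward spanning-tree problem on the complete graph, Martin (1991) gave a formulation of size $O(n^3)$, and a recent preprint (arXiv:2612.14834) gives a near-cubic lower bound.

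Our proof borrows three tools. The polynomial $(|X\cap Y|-1)^2$ is the one used by Fiorini et al. (2015). The weighting of rectangles follows Razborov (1992) and the hyperplane separation bound in Rothvoss (2017). The use of sunflowers in lower bounds goes back to Razborov (1985), and Lovett et al. (2022) apply them to rectangles.

### 1.2. Main Contributions

The terms used here are defined in §2. A shape is *hard* if it is a power $t^p$ with $0<p<1$, or if it is regular, has a jump or a corner, and is neither convex nor a step function. Examples are the capped deviation $\min\{t,1\}$, the truncated quadratic $\min\{t^2,1\}$, the function $\log(1+t)$, and a fixed charge plus a linear cost.

1. For every hard shape and every $\delta>0$, some instances have no formulation of size below $m^{2-\delta}$. This holds for all large $n$ and $2n\leqslant m\leqslant\binom n2$. On complete graphs the bound is $n^{4-o(1)}$, which exceeds the $O(mn\log^2n)$ time that Hochbaum's algorithm needs for weighted absolute deviations.

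2. For hard shapes that are continuous and piecewise linear, we obtain the bound $mZ^{1-\delta}$ on instances with $C\leqslant Z$, whenever $m^\delta\leqslant Z\leqslant m$. In this range, using one copy of the reformulation for each value is nearly optimal.

3. Among piecewise concave shapes there is a dichotomy. Convex shapes and step shapes have formulations of size $O(m\log^2n)$. For all others the worst-case size is $m^{2\pm o(1)}$.

4. For hard shapes with rational polynomial pieces, no algorithm runs in $O((mn)^{1-\delta})$ time unless the orthogonal vectors conjecture fails.

Table 1 collects the size bounds. The upper bounds combine known techniques, and the lower bounds are the main contribution.

**Table 1.** Worst-case size of formulations of IST.

| Shape | Upper bound | Lower bound |
|---|---|---|
| Convex piecewise linear | $O(m\log n)$, from Hochbaum (2003) | |
| Step | $O(m\log^2 n)$ | |
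| Any other piecewise concave shape | $O(m^2\log n)$ | $m^{2-o(1)}$ |
| Any other hard shape | $O(m(C+1)\log n)$ | $m^{2-o(1)}$ |

After the preliminaries, §3 gives the upper bounds. In §4 we construct one instance of IST that contains a long sequence of cut problems. The size bound is proved in §5, and run times are discussed in §6.

## 2. PRELIMINARIES

We write $t^+=\max\{t,0\}$, and $[\,\cdot\,]$ for the 0–1 value of a statement.

A *shape* is a nondecreasing function $\varphi$ on $\mathbb R$ that is zero for $t\leqslant0$ and positive for $t>0$. It is *regular* if there are rational breakpoints $0=\beta_0<\dots<\beta_\rho$ such that, on each piece $(\beta_i,\beta_{i+1}]$ and on $(\beta_\rho,\infty)$, it agrees with a function that is three times continuously differentiable on the closure of the piece. A *jump* is a discontinuity. A *corner* is a point of continuity, possibly 0, at which the one-sided derivatives differ.

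A regular shape is a *step* shape if all its pieces are constant, and *piecewise concave* if all its pieces are concave. We also count the powers $t^p$, $0<p<1$, as piecewise concave. A regular piecewise concave shape has a jump or a corner at 0. Hence every piecewise concave shape is convex, step, or hard, and the convex ones are piecewise linear. Constants in $O(\cdot)$ may depend on $\varphi$.

An *order constraint* has the form $x_i\geqslant x_j$. A *minimum closure problem* minimizes a linear function of binary variables under order constraints. Its linear relaxation is integral, and it is solved by one minimum cut (Picard 1976).

The *reformulation* of Hochbaum (2003, §4) replaces the path constraints of IST by $O(m\log n)$ order constraints, using $O(n)$ auxiliary variables. Each auxiliary variable represents a section of a tree path and may be set to the largest value on that section.

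A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the *core*. The members with the core removed are its *petals*.

**Lemma 2.1** (Erdős and Rado 1960). *Any family of more than $k!(r-1)^k$ sets of size $k$ contains a sunflower with $r$ members.*

## 3. THE CLOSURE FORMULATIONS

We first record the standard threshold encoding, allowing different domains for different variables.

**Lemma 3.1.** *Let each variable $x_v$ range over a finite set $D_v$, with an arbitrary cost function, subject to $x_i\geqslant x_j$ for $(i,j)\in A$. This is a minimum closure problem with*
$$O\Big(\sum_v|D_v|+\sum_{(i,j)\in A}\min\{|D_i|,|D_j|\}\Big)$$
*nodes and arcs. Each cost is an affine function of the binary variables.*

**Proof.** Use the binary variables $[x_v\geqslant d]$, $d\in D_v$, ordered in a chain. Every function of $x_v$ is affine in them. For any real $d$, each of $[x_v\geqslant d]$ and $[x_v>d]$ is one of these variables or a constant.

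The constraint $x_i\geqslant x_j$ is equivalent to $[x_i\geqslant d]\geqslant[x_j\geqslant d]$ for all $d\in D_j$. It is also equivalent to $[x_i>d]\geqslant[x_j>d]$ for all $d\in D_i$. We use the shorter list. □

**Theorem 3.1.** *Every instance has a formulation of size $O(m(C+1)\log n)$. It also has one of size*

(a) *$O(m\log n)$ if $\varphi$ is convex and piecewise linear;*

(b) *$O(m\log^2n)$ if $\varphi$ is a step shape;*

(c) *$O(m^2\log n)$ if $\varphi$ is piecewise concave.*

**Proof.** The first bound is Lemma 3.1 applied to the reformulation.

For (c), let $\mathcal D$ consist of $l$, $u$, and all integers in $[l,u]$ within distance 1 of some $\lfloor c_e\pm\tau\beta_i\rfloor$. For a power, the only breakpoint is 0. Then $|\mathcal D|=O(m)$. If consecutive elements $d<d'$ of $\mathcal D$ differ by at least 2, no penalty has a breakpoint in $[d,d']$, so all penalties are concave there.

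Take an optimal solution. Fix its coordinates that lie in $\mathcal D$, and confine each other coordinate to the interval $[d,d']$ containing it. The objective is concave on the resulting polytope, so it is minimized at a vertex. At a vertex, each coordinate is linked by tight order constraints to a tight bound, and therefore lies in $\mathcal D$. Now apply Lemma 3.1 to the reformulation with all domains equal to $\mathcal D$.

For (a), interpolate each penalty linearly between consecutive integers. The interpolant is convex and has $O(1)$ pieces. Add to the reformulation the inequalities stating that $\pi_e$ is at least each piece. The same vertex argument, with unit intervals, gives an integer optimum.

For (b), lowering a tree edge or raising an out-of-tree edge preserves feasibility. We may therefore assume that each tree edge has the least integer value in $[l,u]$ with its current penalty, and each out-of-tree edge the greatest. Every edge then has a domain of size $O(1)$.

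Partition $T$ into heavy paths and single light edges (Sleator and Tarjan 1983), and split each of these recursively into halves. Each tree edge lies in $O(\log n)$ of the resulting sections, and each $P_i(T)$ is a union of $O(\log^2n)$ sections. Give each section a variable whose domain is the union of the domains of its edges. Require it to be at least each of its edges, and at most each out-of-tree edge that uses it. There are $O(m\log^2n)$ constraints, each with a domain of size $O(1)$ on one side. The domains have total size $O(m+n\log n)$, and Lemma 3.1 applies. □

## 4. CONSTRUCTION OF THE HARD INSTANCES

### 4.1. Producing Arbitrary Costs from One Shape

Consider variables $z_v\in\{0,\dots,N\}$, $v\in V$, and an objective

$$H(z)=\sum_{v\in V}g_v(z_v)+\sum_{(v,v')\in A}\gamma_{vv'}(z_v-z_{v'})^+. \tag{1}$$

Here $g_v(0)=0$, $|g_v|\leqslant\Lambda$, and $0\leqslant\gamma_{vv'}\leqslant\Lambda$. The function $g_v$ is arbitrary for $v$ in a nonempty set $V_0\subseteq V$ of *special* variables, and linear for all other $v$.

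**Lemma 4.1.** *Let $\varphi$ be hard, and fix $V,V_0,A,N,\Lambda$ and $\epsilon>0$. There is an instance with $O(|V|+|V_0|\sqrt N)$ nodes and $O(|V|+|A|+|V_0|N)$ edges, and a feasible solution $x(z)$ for each $z\in\{0,\dots,N\}^V$, with the following property. For each $H$ of the form (1) there is a $w\geqslant0$ such that, with $\kappa=\mathrm{cost}_w(x(0))$,*

(i) *$|\mathrm{cost}_w(x(z))-\kappa-H(z)|\leqslant\epsilon$ for all $z$;*

(ii) *some $x(z)$ is optimal for $w$.*

*If $\varphi$ is continuous and piecewise linear, then $C=O(N)$.*

Note that the instance and the solutions $x(z)$ do not depend on $H$.

**Proof.** We use three kinds of *terms*, each with an integer offset $c$:

- an *up term* $\varphi((z_v-c)/\tau)$;
- a *down term* $\varphi((c-z_v)/\tau)$;
- a *pair term* $\varphi((\max\{z_v,z_{v'}\}-c)/\tau)$.

We first approximate $H$ by a nonnegative combination of terms, and then turn the terms into edges.

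The scale $\tau$ will be a large multiple of $N$ and of the denominators of the finitely many rationals chosen below, so that all offsets are integers. Write $f\approx g$ if $f-g$ is constant on $\{0,\dots,N\}$ up to an error $O(N^3/\tau)$.

*Linear functions.* Since $\varphi$ is not a step shape, there is a rational $\alpha$ in the interior of a piece with $\varphi'(\alpha)>0$. For a power take $\alpha=1$. Taylor's theorem gives

$$\frac{\tau}{\varphi'(\alpha)}\,\varphi(\alpha\pm z/\tau)\approx\pm z. \tag{2}$$

One up term and one down term thus give all linear functions of a variable. In the same way, one pair term gives $\max\{z_v,z_{v'}\}$, and hence $(z_v-z_{v'})^+=\max\{z_v,z_{v'}\}-z_{v'}$.

It remains to produce an arbitrary $g$ with $g(0)=0$ and $|g|\leqslant\Lambda$. Below, $s$ ranges over $0,\dots,N-1$.

*Case 1: $\varphi$ is regular with a jump of height $\Delta$ at $\beta$.* Then $\varphi(\beta+(z-s)/\tau)/\Delta\approx[z>s]$. We use the identity
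$$g(z)=-2\Lambda z+\sum_s\big(2\Lambda+g(s+1)-g(s)\big)[z>s],$$
in which the coefficients in the sum are nonnegative.

*Case 2: $\varphi$ is regular and continuous with a corner at $\beta$.* Let $\Delta=\varphi'(\beta+)-\varphi'(\beta-)$, and let $\sigma$ be its sign. Then
$$\frac{\tau}{|\Delta|}\,\varphi\big(\beta+(z-s)/\tau\big)\approx\sigma(z-s)^++\frac{\varphi'(\beta-)}{|\Delta|}\,z.$$
With (2), this gives $\sigma(z-s)^+$. Taking second differences, write $g(z)=\sum_s\lambda_s(z-s)^+$ with $|\lambda_s|\leqslant4\Lambda$. If $\varphi$ also has a corner of sign $-\sigma$, we are done.

Otherwise there is a rational $\alpha'$ in the interior of a piece with $\sigma\varphi''(\alpha')<0$. If there were none, $\sigma\varphi$ would be convex on $\mathbb R$. For $\sigma=1$ this contradicts hardness. For $\sigma=-1$ it is impossible, because a concave function that vanishes on the negative axis is nowhere positive. Now
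$$\frac{\tau^2}{|\varphi''(\alpha')|}\big(\varphi(\alpha'+z/\tau)+\varphi(\alpha'-z/\tau)\big)\approx-\sigma z^2 .$$
Since $\sum_s(z-s)^+=(z^2+z)/2$, the required representation is
$$g(z)=\sum_s(4\Lambda+\sigma\lambda_s)\,\sigma(z-s)^++2\Lambda(-\sigma z^2)-2\Lambda\sigma z .$$

*Case 3: $\varphi(t)=t^p$.* The functions $\psi_s(z)=((z-s)^+)^p$ are multiples of up terms. They form a triangular basis of the functions on $\{0,\dots,N\}$ that vanish at 0. Write $z=\sum_s\mu_s\psi_s(z)$ and put $d_i=(i+1)^p-i^p$. This sequence is strictly decreasing, with $d_0=1$.

Taking differences gives $\sum_{s\leqslant t}\mu_sd_{t-s}=1$ for $0\leqslant t<N$. Thus $\mu_0=1$, and by induction
$$\mu_t=\sum_{s<t}\mu_s(d_{t-1-s}-d_{t-s})>0 .$$
Hence $g(z)+Kz$ has nonnegative coefficients in this basis for some $K$ depending only on $N,\Lambda,p$. We obtain $-Kz$ from (2).

In every case the list of terms is independent of $H$, and the coefficients multiplying the approximations are bounded independently of $H$ and $\tau$. Let $\Phi(z)$ be the resulting nonnegative combination, with equal terms merged. For large $\tau$ we have $|\Phi(z)-\Phi(0)-H(z)|\leqslant\epsilon$ on $\{0,\dots,N\}^V$.

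If $\varphi$ is continuous and piecewise linear, we are in Case 2 with corners of both signs. The approximations are then exact once $\tau$ is a large enough constant multiple of $N$, and all offsets are $O(N)$.

*Confining the variables.* For each variable add a down term with offset 0 and an up term with offset $N$, both with a multiplier greater than $\Phi(0)/\varphi(1/\tau)$. These terms vanish on $\{0,\dots,N\}$. They make $\Phi(z)>\Phi(0)$ for every integer vector outside $\{0,\dots,N\}^V$.

*The graph.* Each term becomes an edge whose weight is the offset of the term and whose multiplier is its coefficient.

Take a root $o$. For each $v\in V$, join $o$ to a node $v$ by a path, the *leg* of $v$, whose edges are the two or three down terms of $z_v$. Attach $O(\sqrt N)$ new leaves to $o$ and to each special node, by edges of weight $l$ and multiplier 0. The legs and the leaf edges form $T$.

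A pair term becomes the out-of-tree edge $\{v,v'\}$. An up term of $z_v$ becomes an out-of-tree edge from a leaf of $o$ to $v$ or to a leaf of $v$. A special variable has $O(N)$ up terms and any other variable has two, so the endpoints can be chosen to keep the graph simple. The numbers of nodes and edges are as stated.

Define $x(z)$ to be $\min\{c_e,z_v\}$ on the leg of $v$, $\max\{c_e,z_v\}$ on its up edges, $\max\{c_e,z_v,z_{v'}\}$ on a pair edge, and $l$ on leaf edges. This solution is feasible and costs $\Phi(z)$, which proves (i).

Conversely, let $x$ be optimal, and let $z_v$ be its largest value on the leg of $v$. Each leg edge has value at most $z_v$. Each out-of-tree edge whose path contains the leg has value at least $z_v$. As $\varphi$ is nondecreasing, $\mathrm{cost}_w(x)\geqslant\Phi(z)$. Optimality then gives $\Phi(z)\leqslant\Phi(0)$, so $z\in\{0,\dots,N\}^V$, and $x(z)$ is optimal too. □

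An instance can be *padded* with further leaves and out-of-tree edges, all of weight $l$ and multiplier 0. We extend $x(z)$ by $l$ on new tree edges and by $u$ on new out-of-tree edges. Properties (i) and (ii) and the value of $C$ are preserved.

### 4.2. A Different Cut Problem at Each Value

With convex costs, the node weights of the closure problem at threshold $t$ are monotone in $t$. This is what permits Hochbaum's use of a parametric cut. We now use a few special variables to make the weights of all other variables change with $t$ in a prescribed way.

Fix *feature vectors* $a_1,\dots,a_N\in\{0,1\}^D$, a nonempty set $J$ of *items*, and a set $B$ of ordered pairs of items. For $b\in\{0,1\}^J$ let

$$F_t(b)=\sum_{j\in J}\Big(\theta_{j0}+\sum_{h=1}^D\theta_{jh}a_{th}\Big)b_j+\sum_{(i,j)\in B}\gamma_{ij}(b_i-b_j)^+, \tag{3}$$

where the $\theta_{j0}$ are arbitrary and all other coefficients are nonnegative.

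**Lemma 4.2.** *There are sets $V,V_0,A$ with $|V|=|J|+D+2$, $|V_0|=D+2$, and $|A|=O(|B|+D|J|)$, and points $z^{t,b}\in\{0,\dots,N\}^V$, all independent of the coefficients in (3), with the following property. For each choice of coefficients there is an $H$ of the form (1) such that*

(i) *$H(z^{t,b})=F_t(b)$ for all $t$ and $b$;*

(ii) *if $F_t(b)\geqslant0$ for all $t$ and $b$, then $H\geqslant0$.*

**Proof.** Take a variable for each item $j$, a variable for each feature $h$, and two more, indexed by $\mathrm{lo}$ and $\mathrm{hi}$. All but the item variables are special. For $\xi\in\{0,1\}^V$ define

$$\begin{aligned}
G(\xi)&=\sum_j\theta_{j0}(\xi_j-\xi_{\rm lo})+\sum_{j,h}\theta_{jh}(\xi_j-\xi_h)^++\sum_{(i,j)\in B}\gamma_{ij}(\xi_i-\xi_j)^+,\\
R(\xi)&=\sum_{v\ne\mathrm{lo},\mathrm{hi}}\big((\xi_{\rm lo}-\xi_v)^++(\xi_v-\xi_{\rm hi})^+\big),\\
Q_t(\xi)&=\sum_h\big(a_{th}(\xi_h-\xi_{\rm lo})+(1-a_{th})(\xi_{\rm hi}-\xi_h)\big).
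\end{aligned}$$

Put $M=\sum_j|\theta_{j0}|$, so that $G\geqslant-M$. Also $Q_t\geqslant-D$. Let
$$E_t=G+MQ_t+M(D+1)R .$$
There are four possibilities for $\xi$.

1. $R(\xi)\geqslant1$. Then $E_t(\xi)\geqslant-M-MD+M(D+1)=0$.
2. $R(\xi)=0$ and $\xi_{\rm lo}=\xi_{\rm hi}$. Then all coordinates are equal and $E_t(\xi)=0$.
3. $\xi_{\rm lo}=0$, $\xi_{\rm hi}=1$, and $\xi_h=a_{th}$ for some $h$. Then $Q_t(\xi)\geqslant1$ and $E_t(\xi)\geqslant0$.
4. $\xi_{\rm lo}=0$, $\xi_{\rm hi}=1$, and $\xi_h=1-a_{th}$ for all $h$. Then $R=Q_t=0$ and $(\xi_j-\xi_h)^+=a_{th}\xi_j$. Hence $E_t(\xi)=F_t(b)$ for $b=(\xi_j)_{j\in J}$.

Define
$$H(z)=\sum_{t=1}^NE_t\big(([z_v\geqslant t])_{v\in V}\big).$$
We have $\sum_t[z_v\geqslant t]=z_v$ and $\sum_t([z_v\geqslant t]-[z_{v'}\geqslant t])^+=(z_v-z_{v'})^+$. Only $Q_t$ depends on $t$, and it is linear and involves only special variables. Thus $H$ has the form (1), and (ii) follows from the four cases.

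For (i), take the vector $\xi$ of case 4 with item coordinates $b$, and set $z^{t,b}_v=t-1+\xi_v$. Threshold $t$ contributes $F_t(b)$. Every other threshold falls under case 2. □

Together, Lemmas 4.1 and 4.2 give an instance with

$$O(|J|+D\sqrt N)\ \text{nodes}\quad\text{and}\quad O(|B|+D|J|+DN)\ \text{edges}. \tag{4}$$

## 5. THE LOWER BOUND ON THE SIZE OF A FORMULATION

**Theorem 5.1.** *Let $\varphi$ be hard and $0<\delta<1$. For all sufficiently large $n$, all $m$ with $2n\leqslant m\leqslant\binom n2$, and all $Z$ with $m^\delta\leqslant Z\leqslant m$, there is an instance with $n$ nodes and $m$ edges on which every formulation has size at least $mZ^{1-\delta}$. If $\varphi$ is continuous and piecewise linear, the instance has $C\leqslant Z$.*

Taking $Z=m$ gives the bound $m^{2-\delta}$. With Theorem 3.1, this yields the dichotomy of §1.2.

In (4), the number of thresholds and the number of item pairs contribute additively to the size of the instance. We show that a formulation must have size close to their product.

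### 5.1. The Matrix of Excess Costs

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The next lemma is the argument of Yannakakis (1991), adapted to Definition 1.

**Lemma 5.1.** *Suppose that an instance has a formulation of size $s$. Let $S$ be a finite matrix with entries $\mathrm{cost}_w(x)-\zeta_w$, where the rows are multiplier vectors $w$, the columns are feasible solutions $x$, and $\zeta_w\leqslant\mathrm{OPT}(w)$. Then $S$ has nonnegative rank at most $s+m+1$.*

**Proof.** Let $\Pi$ be the projection of the formulation on the variables $\pi$, and let $\pi(x)$ be the vector of penalties $\varphi(|x_e-c_e|/\tau)$. Then $\pi(x)\in\Pi+\mathbb R_+^E$. Otherwise a separating hyperplane would give a $w\geqslant0$ with $\mathrm{cost}_w(x)<\min_{\Pi}w\cdot\pi=\mathrm{OPT}(w)$.

So for each $x$ there is a point of the formulation whose projection $\pi^x$ satisfies $\pi^x\leqslant\pi(x)$. Let $\eta_1(x),\dots,\eta_s(x)\geqslant0$ be its slacks. By linear programming duality there are $y_1(w),\dots,y_s(w)\geqslant0$ with $w\cdot\pi^x-\mathrm{OPT}(w)=\sum_iy_i(w)\eta_i(x)$ for all $x$. Therefore
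$$S_{w,x}=\sum_{e\in E}w_e\big(\pi_e(x)-\pi^x_e\big)+\sum_{i=1}^sy_i(w)\eta_i(x)+\big(\mathrm{OPT}(w)-\zeta_w\big).$$
Each of these $m+s+1$ summands is nonnegative and has rank at most one. □

We now choose the data for (3). Fix an integer $k\geqslant2$, and let $q$ be large. From here to the end of §5, constants may also depend on $k$.

Let $U$ be the union of $k$ disjoint blocks of $q$ elements. Let $X_1,\dots,X_N$, with $N=q^k$, be the subsets of $U$ that have one element in each block. For every $I\subseteq U$ of size 1 or 2, the vector $a_t$ has the two features $[I\subseteq X_t]$ and $1-[I\subseteq X_t]$. Thus $D=O(q^2)$.

For $Y\subseteq U$ put
$$f_Y(t)=(|X_t\cap Y|-1)^2=1-\sum_{I\subseteq Y,\,|I|=1}[I\subseteq X_t]+2\sum_{I\subseteq Y,\,|I|=2}[I\subseteq X_t].$$
Since the features come in complementary pairs, both $f_Y$ and $-f_Y$ are a constant plus a nonnegative combination of features.

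Let $J$ be an ordered set of at least two items, let $B$ contain all ordered pairs of distinct items, and put $P=\binom{|J|}2$. For items $i<j$ and a set $Y$, the function
$$F^{ijY}_t(b)=f_Y(t)(b_i-b_j)+k^2(b_j-b_i)^+$$
has the form (3). Its value is 0 if $b_i=b_j$, is $f_Y(t)$ if $(b_i,b_j)=(1,0)$, and is $k^2-f_Y(t)$ otherwise. In all cases it lies in $[0,k^2]$.

Put $L=NP^2$ and $\epsilon=2^{-k-4}/L$. Apply Lemma 4.2, and then Lemma 4.1 with a bound $\Lambda$ common to all triples $(i,j,Y)$. We obtain a single instance, and for each triple a vector $w$ and a number $\kappa$. Since the corresponding $H$ is nonnegative, $\mathrm{OPT}(w)\geqslant\kappa-\epsilon$. Lemma 5.1 therefore applies to the matrix
$$S_{(i,j,Y),(t,b)}=\mathrm{cost}_w\big(x(z^{t,b})\big)-\kappa+\epsilon ,$$
whose entries satisfy

$$F^{ijY}_t(b)\leqslant S_{(i,j,Y),(t,b)}\leqslant F^{ijY}_t(b)+2\epsilon . \tag{5}$$

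### 5.2. Bounding the Weight of a Rectangle

Define a matrix $W$ with the same rows and columns as $S$:
$$W_{(i,j,Y),(t,b)}=\begin{cases}1&\text{if }(b_i,b_j)=(1,0)\text{ and }X_t\cap Y=\emptyset,\\ -L&\text{if }(b_i,b_j)=(1,0)\text{ and }|X_t\cap Y|=1,\\ -L&\text{if }b_i=b_j,\\ 0&\text{otherwise.}\end{cases}$$
Note that $F^{ijY}_t(b)$ is 1 at the positive entries and 0 at the negative entries. The *weight* of a matrix $S'$ of this format is
$$\langle W,S'\rangle=\sum_{i<j}\ \sum_{t=1}^N\ \mathbb E_{Y,b}\big[W_{(i,j,Y),(t,b)}\,S'_{(i,j,Y),(t,b)}\big],$$
where $Y\subseteq U$ and $b\in\{0,1\}^J$ are independent and uniform. A *rectangle* is the 0–1 matrix of a product of a row set and a column set.

Put $r=\lceil2^k\ln N\rceil$, $K=k!\,r^k+1$, and $\nu=\lceil\log_2(NP)\rceil$. For large $q$ we have $2\leqslant r\leqslant L$.

**Lemma 5.2.** *For any subfamily $\mathcal X$ of $\{X_1,\dots,X_N\}$ and any family $\mathcal Y$ of subsets of $U$,*
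$$\mathbb E_Y\Big[[Y\in\mathcal Y]\sum_{X\in\mathcal X}\big([X\cap Y=\emptyset]-L\,[|X\cap Y|=1]\big)\Big]\leqslant K .$$

**Proof.** By repeated use of Lemma 2.1, partition $\mathcal X$ into sunflowers with $r$ members and a remainder of at most $k!\,r^k$ sets. Each set in the remainder contributes at most 1.

Consider one sunflower. Its part of the inner sum is at most $r$. If that part is positive, then $Y$ misses some member, and so misses the core. Moreover, as $L\geqslant r$, no member meets $Y$ in exactly one element. Hence no petal meets $Y$ in exactly one element.

The petals are disjoint and nonempty, and have size at most $k$. Each of them, independently, meets $Y$ in exactly one element with probability at least $2^{-k}$. The sunflower therefore contributes at most $r(1-2^{-k})^r\leqslant r/N$. There are at most $N/r$ sunflowers, so together they contribute at most 1. □

**Lemma 5.3.** *Every rectangle has weight at most $\nu^2K+1$.*

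**Proof.** Let $\mathcal R$ and $\mathcal C$ be its row and column sets. Call a pair $i<j$ *frequent* if
$$\Pr_Y\big[(i,j,Y)\in\mathcal R\big]\geqslant\frac1{NP}.$$

Suppose first that at most $\nu^2$ pairs are frequent. Each other pair contributes at most $1/P$, for a total of at most 1. Now fix a frequent pair and a vector $b$. If $(b_i,b_j)\neq(1,0)$, the contribution is nonpositive. Otherwise it is at most $K$, by Lemma 5.2 with
$$\mathcal X=\{X_t:(t,b)\in\mathcal C\},\qquad\mathcal Y=\{Y:(i,j,Y)\in\mathcal R\}.$$
Averaging over $b$ and summing over the frequent pairs gives the bound.

Suppose next that more than $\nu^2$ pairs are frequent, and view them as the edges of a graph on $J$. A simple graph whose spanning forest has $f$ edges has at most $f^2$ edges. Our graph thus contains a forest with $\nu$ edges. The events $b_i\ne b_j$ along a forest are independent. Hence the probability that $b_i\neq b_j$ on all frequent pairs is at most $2^{-\nu}$, and the columns with such a vector $b$ contribute at most $NP2^{-\nu}\leqslant1$ in total.

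In any other column $(t,b)\in\mathcal C$, some frequent pair has $b_i=b_j$. For that column, the sum over all pairs of the expectation over $Y$ is at most $P-L/(NP)=0$. The weight of the rectangle is therefore at most 1. □

**Proof of Theorem 5.1.** For each pair $i<j$ and each $t$, the entry of $W$ is positive with probability $2^{-k-2}$. By (5),
$$\langle W,S\rangle\geqslant NP\,(2^{-k-2}-2\epsilon L)=2^{-k-3}NP .$$

The entries of $S$ are at most $k^2+1$. Each nonnegative rank-one summand of $S$ is therefore $k^2+1$ times an outer product of two vectors with entries in $[0,1]$. Such an outer product is a convex combination of rectangles. By Lemmas 5.1 and 5.3, a formulation of size $s$ satisfies

$$s+m+1\geqslant\frac{2^{-k-3}NP}{(k^2+1)(\nu^2K+1)}=\Omega\!\left(\frac{NP}{\log^{k+2}(NP)}\right). \tag{6}$$

This remains valid after padding, which does not change $S$.

It remains to choose the parameters. Take $k$ with $4/(k+4)<\delta/2$. For a small constant $\eta>0$, put
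$$|J|=\lfloor\sqrt{\eta m}\rfloor,\qquad q=\lfloor(\eta Z)^{1/(k+4)}\rfloor .$$
Since $Z\geqslant m^\delta$, the integer $q$ tends to infinity with $n$. By (4), the number of nodes is $O(|J|+q^{k/2+2})=O(\sqrt{\eta m})$. For small $\eta$ this is at most $\sqrt m\leqslant n$. The graph is simple, so it has at most $m/2$ edges. As $n\leqslant m/2$, we can pad it to exactly $n$ nodes and $m$ edges.

We have $P=\Theta(m)$ and $N=\Theta(Z^{k/(k+4)})=\Omega(Z^{1-\delta/2})$. Since $Z^{\delta/2}\geqslant m^{\delta^2/2}$ outgrows every power of $\log m$, inequality (6) gives $s\geqslant mZ^{1-\delta}$ for large $n$. In the continuous piecewise linear case, Lemma 4.1 gives $C=O(N)$, which is at most $Z$ for large $n$. □

## 6. COMPLEXITY ISSUES FOR GENERAL ALGORITHMS

Theorem 5.1 does not restrict an algorithm that examines $w$ before building its network. For general algorithms we prove a conditional bound. In this section $\varphi$ is regular and its pieces are polynomials with rational coefficients. The numbers $c_e$, $w_e$, and $\tau$ are integers bounded in absolute value by a polynomial in $n$.

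A minimum cut with $M$ arcs and polynomially bounded integer capacities can be found in randomized time $M^{1+o(1)}$ (Chen et al. 2022). The closure problems of §3 thus give run time $m^{1+o(1)}$ for step shapes and $m^{2+o(1)}$ for piecewise concave shapes. Convex shapes take time $m^{1+o(1)}$, since the scaling algorithm in Hochbaum (2003, §5) uses $O(\log C)$ cuts on $O(m\log n)$ arcs.

In the *orthogonal vectors problem* we are given two lists of $N$ vectors in $\{0,1\}^D$, and ask whether a vector in the first list is orthogonal to one in the second. The *orthogonal vectors conjecture* states that there is no algorithm with run time $N^{2-\delta}D^{O(1)}$ for any $\delta>0$ (see Gao et al. 2019). Its customary support is the strong exponential time hypothesis (Williams 2005). A refutation of the exponential time hypothesis has been announced (OpenAI 2026), so we state our result as a reduction from orthogonal vectors itself.

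The reduction examines one vector at each threshold. It resembles the reductions of Abboud and Vassilevska Williams (2014) for dynamic problems, with thresholds in place of update stages.

**Theorem 6.1.** *Let $\varphi$ be a hard shape with rational polynomial pieces, and fix $\mu\in[1,2]$ and $\delta\in(0,1)$. If IST with polynomially bounded integer data can be solved in time $O((mn)^{1-\delta})$ on graphs with $m=\Theta(n^\mu)$, then the orthogonal vectors conjecture is false.*

**Proof.** Use the first list as the feature vectors $a_1,\dots,a_N$. Split the second list into $O(N/N_1)$ groups of at most $N_1=\lceil N^{1/\mu}\rceil$ vectors. For a group $\{a'_j:j\in J\}$, take $B=\emptyset$ and
$$F_t(b)=\sum_{j\in J}(a_t\cdot a'_j-1)\,b_j .$$
Apply Lemmas 4.2 and 4.1 with $\epsilon=1/4$. If no vector of the group is orthogonal to any $a_t$, then all $F_t$ are nonnegative and $\mathrm{OPT}(w)\geqslant\kappa-1/4$. Otherwise some $F_t(b)$ equals $-1$, and $\mathrm{OPT}(w)\leqslant\kappa-3/4$.

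We check the size of the numbers. The function $H$ has integer coefficients, and $\Lambda$ is polynomial in $N$ and $D$. The total error in Cases 1 and 2 of Lemma 4.1 is $O((|V|N+|A|)\Lambda N^3/\tau)$, so a polynomial $\tau$ suffices. The multipliers in those cases are polynomially bounded rationals, with a common denominator depending only on $\varphi$. The confining multipliers can be taken to be polynomially bounded integers, because $\varphi(1/\tau)\geqslant\tau^{-O(1)}$. After scaling $w$ and the decision threshold by a constant, all instance data are polynomially bounded integers. They are computed with $O(1)$ arithmetic operations per edge.

Since $N_1\geqslant\sqrt N$, the instance has $O(DN_1)$ nodes and $O(DN)$ edges, by (4). Pad it so that $n$ is a large constant multiple of $DN_1$ and $m=n+\lfloor n^\mu/4\rfloor$. Then $m=O(D^2N)$ and $mn=O(D^3NN_1)$. Building all the instances takes $O(D^2N^{3/2})$ operations. Solving them takes
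$$O\big((N/N_1)\,(D^3NN_1)^{1-\delta}\big)=O(D^3N^{2-\delta})$$
time. □

On sparse graphs, and under the conjecture, the optimal run time exponent for hard piecewise concave shapes with rational polynomial pieces is therefore 2. On dense graphs the run time remains open between $mn$ and $m^2$, although the size of a formulation is settled up to a factor $m^{o(1)}$. Our lower bounds use unequal multipliers, and they do not cover nonconvex shapes that have neither a jump nor a corner.

## REFERENCES

Abboud, A., V. Vassilevska Williams. 2014. Popular conjectures imply strong lower bounds for dynamic problems. *Proc. FOCS 2014*, 434–443.

Ahuja, R. K., J. B. Orlin. 2000. A faster algorithm for the inverse spanning tree problem. *J. Algorithms* **34** 177–193.

Ahuja, R. K., D. S. Hochbaum, J. B. Orlin. 2004. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica* **39** 189–208.

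Aprile, M., Y. Faenza, S. Fiorini, T. Huynh, M. Macchia. 2017. Extension complexity of stable set polytopes of bipartite graphs. *Proc. WG 2017*.

arXiv:2612.14834. 2026. A near-cubic lower bound on the extension complexity of the spanning tree polytope. Preprint.

Bach, F. 2018. Efficient algorithms for non-convex isotonic regression through submodular optimization. *Proc. NeurIPS 2018*. arXiv:1707.09157.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS 2022*, 612–623.

Erdős, P., R. Rado. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* **35** 85–90.

Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* **62**(2).

Gao, J., R. Impagliazzo, A. Kolokolova, R. Williams. 2019. Completeness for first-order properties on sparse structures with algorithmic applications. *ACM Trans. Algorithms* **15**(2).

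He, Y., B. Zhang, E. Yao. 2005. Weighted inverse minimum spanning tree problems under Hamming distance. *J. Combin. Optim.* **9** 91–100.

Hochbaum, D. S. 2001. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* **48** 686–701.

Hochbaum, D. S. 2003. Efficient algorithms for the inverse spanning-tree problem. *Oper. Res.* **51** 785–797.

Hochbaum, D. S., M. Queyranne. 2003. Minimizing a convex cost closure set. *SIAM J. Discrete Math.* **16** 192–207.

Ishikawa, H. 2003. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Machine Intelligence* **25** 1333–1336.

Lovett, S., R. Meka, I. Mertz, T. Pitassi, J. Zhang. 2022. Lifting with sunflowers. *Proc. ITCS 2022*.

Martin, R. K. 1991. Using separation algorithms to generate mixed integer model reformulations. *Oper. Res. Lett.* **10** 119–128.

OpenAI. 2026. The exponential time hypothesis is false. Preprint, github.com/openai/math.

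Picard, J. C. 1976. Maximal closure of a graph and applications to combinatorial problems. *Management Sci.* **22** 1268–1272.

Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Dokl.* **31** 354–357.

Razborov, A. A. 1992. On the distributional complexity of disjointness. *Theoret. Comput. Sci.* **106** 385–390.

Rothvoss, T. 2017. The matching polytope has exponential extension complexity. *J. ACM* **64**(6).

Sleator, D. D., R. E. Tarjan. 1983. A data structure for dynamic trees. *J. Comput. System Sci.* **26** 362–391.

Sokkalingam, P. T., R. K. Ahuja, J. B. Orlin. 1999. Solving inverse spanning tree problems through network flow techniques. *Oper. Res.* **47** 291–298.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* **348** 357–365.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.
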